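# The Price of Unknown Constraints in Learning from Distributed and Streaming Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhu study a network of learners that infers both the reward and the hard constraints of a team of experts from streaming demonstrations. They assume linear costs and leave the nonlinear case open. We show how far their reward and violation guarantees can be improved in finite games with known dynamics. The experts are optimal, their reward and cost lie in known classes, and computation is unrestricted.

Fix the horizon, the regularity constants and the network. Let the possibly nonlinear reward have $d$ bounded parameters, and run $N\ge\max\{d,k\}$ iterations. With $k\ge2$ linear cost features, the minimax cumulative squared reward difference is $\Theta(d+\log k)$, the minimax cumulative violation is $\Theta(k)$, and the regret is $O(\sqrt{d(d+k)})$. None of these grows with $N$.

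If the cost is instead one ReLU neuron with two weights, the minimax squared difference becomes $\Theta(d+\log N)$, and the minimax regret lies between $\Omega(\sqrt N)$ and $O(\sqrt{dN})$. Both regret upper bounds are optimal when $d$ is bounded or exceeds a constant times $\log k$ (respectively $\log N$). Otherwise they are optimal up to the square root of that logarithm.

## 1 Introduction

A team of experts may pass over an action because its reward is low or because it is forbidden. An observer who knows neither the reward nor the constraints must act without knowing which explanation is right.

Liu and Zhu [1] study this problem with distributed and streaming demonstrations, extending their offline work [2]. Their algorithm, MA-BIRDS, has cumulative squared constraint violation $O(N^{\eta_2})$. For linear rewards, its cumulative squared reward difference is $O(N^{\eta_1})$. Here $\eta_1,\eta_2\in(1/2,1)$. Their model permits nonlinear rewards but requires linear costs, and they name the removal of this requirement as future work. We ask what the best possible guarantees are, and whether the requirement affects them.

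**Related works and our improvements.** Apprenticeship learning [3, 4] competes with an arbitrary expert at rate $n^{-1/2}$ from $n$ demonstrations, which accumulates to order $\sqrt N$. Faster rates are known for an optimal demonstrator in one-step problems. Joshi et al. [5] treat finite reward classes. Dewasurendra [6] obtains regret $O(d)$ for continuous classes, and [7, 8] give efficient methods for linear objectives. In these works the available actions are known. Estimation rates for entropy-regularized inverse reinforcement learning appear in [9].

An expert with unknown constraints can be suboptimal by a constant among the policies open to the learner. Treating it as a suboptimal demonstrator, as in [4, 5], leaves a $\sqrt N$ term. Folding the constraints into the reward charges for all $d+k$ unknowns. We obtain the geometric mean of $d$ and $d+k$, allow stochastic dynamics, and prove lower bounds showing that this interaction is real.

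Several ingredients come from earlier work:

- Using known dynamics and sample splitting to reduce variance is due to Rajaraman et al. [10]; see also [11].
- Our square-root lower bound adapts the unseen-state argument of [12]. The lower bounds linear in $d$ and $k$ are standard; compare [6].
- Threshold tests at many scales appear in [6], and trees of experts in [13].
- Our policy update is a form of defensive forecasting [14], analyzed with the logarithmic inequality used in [15].

**Contribution statement.** First, we prove lower bounds for every algorithm, including algorithms that ignore the constraints. They show that a single neuron in the cost makes bounded regret impossible. Second, for finite games with known dynamics and realizable optimal experts, we give one algorithm that bounds regret, squared reward difference and violation simultaneously. Third, for a fixed horizon, regularity constant and network, the bounds match in the two metrics of [1] above. They also match for regret, outside a range in which a square root of a logarithm remains. The algorithm is not computationally efficient.

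## 2 Model

We use the model of [1] with finite state and action sets. Their sizes do not enter the upper bounds directly.

**Experts.** The game has joint states $\mathcal S$, joint actions $\mathcal A$, initial distribution $P_0$, transitions $P$, horizon $T$ and discount $\gamma\in(0,1]$. The time index is part of the state. For a trajectory $\zeta$ and a function $f$ on $\mathcal S\times\mathcal A$, put
$$R_f(\zeta)=\sum_{t=0}^T\lambda_tf(s_t,a_t),\qquad \lambda_t=\frac{\gamma^t}{\sum_{i=0}^T\gamma^i},\qquad J_f(\pi)=E_\pi R_f .$$
Policies may be randomized and depend on the history, so their trajectory laws form a compact convex set. Each can be replaced by a Markov policy with the same values $J_f$.

**Assumption 1.** *The team reward $r_E$ and cost $c_E$ lie in classes $\mathcal R$ and $\mathcal C$. The policy $\pi_E$ maximizes $J_{r_E}$ subject to $J_{c_E}=0$. Demonstrations are independent trajectories of $\pi_E$.*

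**Assumption 2.** *Rewards take values in $[-1,1]$ and costs in $[0,1]$. There are $\Lambda\ge15$ and integers $d,k\ge1$ such that, for every $\epsilon\in(0,1]$, the classes $\mathcal R$ and $\mathcal C$ contain sup-norm $\epsilon$-nets of sizes at most $(\Lambda/\epsilon)^d$ and $(\Lambda/\epsilon)^k$.*

After scaling, this covers the smooth rewards of [1] with parameter in a bounded subset of $\mathbb R^d$. Two cost classes are of particular interest.

- *Linear costs*, as in [1]: $c=\omega^\top\phi\le1$ with $\omega,\phi(s,a)\in\mathbb R_+^k$. Rescaling a cost does not change a hard constraint.
- *One-neuron costs*: $c=\max\{0,\omega^\top\phi-1\}$ with $\omega,\phi(s,a)\in\mathbb R_+^2$, $\|\omega\|\le2$ and $\|\phi\|\le1$.

The volume bound on nets gives Assumption 2 for both, with $k=2$ for the second.

**Learners.** Each of $N_L$ learners knows the dynamics, $\mathcal R$, $\mathcal C$ and the number $N$ of iterations. At each iteration it outputs a joint policy, observes one new demonstration, and exchanges messages with its neighbors.

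**Assumption 3.** *For a known $B$, the union of any $B$ consecutive communication graphs is strongly connected.*

**Notions and Notations.** Let $\mathcal F$ be the family of distinct zero sets $\{(s,a):c(s,a)=0\}$ with $c\in\mathcal C$, and let $q=\log_2|\mathcal F|$. For linear costs the zero set depends only on the support of $\omega$, so $q\le k$. Put
$$\bar N=N_LN,\qquad D=d\ln(\Lambda(T+1)),\qquad \tau=(N_L-1)B+1 .$$
The letter $C$ denotes absolute constants that may change between occurrences.

## 3 Problem Formulation

Fix any learner and let $\pi_n$ be its policy at iteration $n$. With $\Delta_n=J_{r_E}(\pi_E)-J_{r_E}(\pi_n)$, define
$$\mathrm{Reg}=E\Big(\sum_{n=1}^N\Delta_n\Big)_+,\qquad \mathrm{Dif}=E\sum_{n=1}^N\Delta_n^2,\qquad \mathrm{Vio}=E\sum_{n=1}^NJ_{c_E}(\pi_n).$$

The quantity $\mathrm{Dif}/N$ is the metric of Corollary 1 in [1]. Since $J_{c_E}\le1$, Vio dominates the squared violation in Theorem 1 of [1]. Our violation lower bound also holds for that squared version.

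As in [1], a policy keeps its reward when it violates a constraint, so $\Delta_n$ can be negative. The positive part in Reg prevents a gain on one data set from offsetting a loss on another.

A *problem* consists of the dynamics and the two classes. The minimax value of a metric is its value for the worst problem, the best algorithm for that problem, and the worst experts. The worst problem may depend on $N$.

## 4 Hard Instances and Lower Bounds

For $\nu\le1/m$, let $G(m,\nu)$ be the game with $T=0$, states $0,1,\dots,m$ and actions $\pm1$. Each state $s\ge1$ has initial probability $\nu$. State $0$ has the remaining probability and carries no reward or cost. Only one expert needs to have a choice of action.

We want the constraints to force an arbitrary action pattern $x\in\{\pm1\}^m$. With linear costs, take the $2m$ indicators of pairs $(s,a)$ as features and set $c_x(s,a)=\mathbf 1\{a\ne x_s\}$.

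One neuron can do the same for every $m$. Append a reward-free step with a terminal state $z_y$ for each $y\in\{\pm1\}^m$. Action $a$ at $s\ge1$ leads to a uniformly random $z_y$ with $y_s=-a$. State $0$ leads to a separate terminal state. Give the states $z_y$ distinct unit feature vectors in the positive quadrant, and set $\phi=0$ elsewhere. Let $c_x$ have weight vector $(1+\epsilon)\phi(z_x)$ for a sufficiently small $\epsilon>0$.

**Lemma 1.** *In both constructions, a policy is feasible for $c_x$ exactly when it plays $x_s$ at every $s\ge1$. Lower bounds on* Reg *and* Dif *for the first construction hold for the second, up to factors $2$ and $4$.*

**Theorem 1.** *Let $\bar N\ge d\ge1$. Set $m=\min\{\lfloor k/2\rfloor,\bar N\}$ for linear costs with $k\ge2$ features, and $m=\bar N$ for one-neuron costs. For each inequality below, there is a problem of that cost type, with $T\le1$ and $\Lambda=15$, on which every algorithm satisfies the inequality for some experts obeying Assumption 1.*

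*(linear rewards):*
$$\mathrm{Reg}\ge\frac{d+\sqrt m}{CN_L},\qquad \mathrm{Dif}\ge\frac{d+\ln m}{CN_L}.$$

*(smooth nonlinear rewards): if $5\ln(8\sqrt m)\le d\le m$, then*
$$\mathrm{Reg}\ge E\sum_{n=1}^N\Delta_n\ge\frac{\sqrt{dm}}{32N_L}.$$

*(violation, for linear costs):*
$$\mathrm{Vio}\ge E\sum_{n=1}^NJ_{c_E}^2(\pi_n)\ge\frac{m}{CN_L}.$$

*These bounds hold even if every learner sees all demonstrations from earlier iterations.*

The regret bounds need both kinds of ignorance. A learner who knew the reward could ignore the constraints and have zero regret. A learner who knew the constraints would have $q=0$, and Theorem 2 below then gives regret $O(\tau+D/N_L)$.

## 5 Algorithm and Performance Guarantee

We first treat a single stream $\zeta_1,\dots,\zeta_N$. The first subsection builds low-variance estimates of reward differences. The second turns them into policies and passes to the network.

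### 5.1 Forecast-based variance reduction

A *forecast* of a trajectory function $R$ is a sequence $X=(X_0,\dots,X_{T+1})$ in which $X_{T+1}=R$ and, for $t\le T$, $X_t$ depends only on $(s_0,a_0,\dots,s_t)$. Its *drifts* and *variation* are
$$b_t=E[X_{t+1}\mid s_0,a_0,\dots,s_t,a_t]-X_t,\qquad \|X\|(\zeta)=\sum_{t=0}^T|b_t| .$$
The drifts are computed from $P$ and do not depend on a policy. For every $\pi$,
$$E_\pi R=E_{P_0}X_0+E_\pi\sum_tb_t. \tag{1}$$

The next lemma shows that an accurate forecast gives an estimator whose range is as small as that of $R$, even if the forecast itself takes large values.

**Lemma 2.** *Let $X$ be a forecast of $R$, where $|R|\le\rho$.*

*(i) If all $|X_t|\le\rho$, there is a forecast $X'$ of $R$ with $\|X'\|\le3\min\{\rho,\|X\|\}$.*

*(ii) For any $X$, one can construct a trajectory function $Y$ such that $E_\pi Y-E_\pi R$ does not depend on $\pi$, $|Y|\le3\rho$, and $E_\pi Y^2\le45\rho\,E_\pi\|X\|$ for every $\pi$.*

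We apply this at every scale of the reward class. Put
$$j_0=\lceil\log_2(16(T+1))\rceil,\qquad L=j_0+\lceil\log_2N\rceil,\qquad \rho_j=2^{4-j}.$$
Build a tree whose root is one element of $\mathcal R$ and whose level $j=1,\dots,L$ is a $2^{1-j}$-net from Assumption 2. Attach each node to a nearest node on the previous level. Call the level-$L$ nodes leaves, and delete the other nodes that have no leaf below them.

A leaf is within $2^{2-j}$ of its level-$j$ ancestor. Hence two leaves with a common level-$j$ ancestor are within $\rho_{j+1}$ of each other. Let $\hat r$ be a leaf nearest to $r_E$, and let $u_0,\dots,u_L=\hat r$ be the path to it. This path is used only in the analysis. Put $M=D+\min\{q,N\}$.

**Lemma 3.** *Under Assumptions 1 and 2, for each node $u$ at level $j$ one can compute from $\zeta_1,\dots,\zeta_{n-1}$ a trajectory function $Y_{u,n}$ with $|Y_{u,n}|\le3\rho_j$, such that*
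$$J_{\hat r}(\pi_E)-J_{\hat r}(\pi)=\sum_{j=0}^L(E_{\pi_E}-E_\pi)Y_{u_j,n}\quad\text{for all }\pi,n, \tag{2}$$
$$E\sum_{n=1}^NY_{u_j,n}(\zeta_n)^2\le C\rho_jM\quad\text{for all }j. \tag{3}$$

### 5.2 Betting-based distributed learning

A *test* consists of a concave function $\psi$, an initial weight $p$, and trajectory functions $Z_n$ determined by $\zeta_1,\dots,\zeta_{n-1}$. We use three families.

- **Regret tests.** For each node $u$ at level $j$, take $\psi(y)=\ln(1+y)$ and
$$Z_n=\eta_jY_{u,n},\qquad \eta_j=\frac1{24}\sqrt{\frac{D}{\rho_jM}}.$$
- **Difference tests.** For each node $u$ at level $j$, take $\psi(y)=-y^2/32$ and $Z_1=Z_2=0$. For $n\ge3$ and $h=\lfloor(n-1)/2\rfloor$, put
$$\bar Y_{u,n}=\frac1h\sum_{i=1}^hY_{u,i},\qquad Z_n=\frac1{6\rho_j}\Big(\bar Y_{u,n}-\frac1h\sum_{i=h+1}^{2h}\bar Y_{u,n}(\zeta_i)\Big).$$
- **Violation tests.** For each level $j=1,\dots,L$ and each $c$ in a $2^{-j}$-net of $\mathcal C$ from Assumption 2, take $\psi(y)=\ln(1+y)$ and $Z_n=-\frac12\mathbf 1\{R_c>2^{-j}\}$.

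The logarithmic tests have $|Z_n|\le1/2$, and the quadratic tests have $|Z_n|\le1$. In each family, divide weight $2^{-j-1}/3$ equally among the level-$j$ tests. The total weight is at most $1$. Moreover, $\ln(1/p)\le C(j+1)D$ in the first two families, and $\ln(1/p)\le Cjk\ln\Lambda$ in the third.

---

**Algorithm 1** Behavior inference by forecasting and betting

1. Set $K_i=p_i$ for every test $i$.
2. For $n=1,\dots,N$:
   - Choose $\pi_n$ maximizing $\sum_iK_i\psi_i(E_\pi Z_{i,n})$, breaking ties by a fixed rule.
   - Put $y_{i,n}=E_{\pi_n}Z_{i,n}$ and observe $\zeta_n$.
   - Multiply each $K_i$ by $1+\psi_i'(y_{i,n})\,(Z_{i,n}(\zeta_n)-y_{i,n})$.

---

**Lemma 4.** *The weights stay positive, and their final sum $W$ has $EW\le1$. Every logarithmic test satisfies*
$$\sum_n(Z_n(\zeta_n)-y_n)\le\ln(1/p)+W+\sum_nZ_n(\zeta_n)^2. \tag{4}$$
*Every quadratic test satisfies, with $e_n=E_{\pi_E}Z_n$,*
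$$E\sum_ny_n^2\le64\ln(1/p)+2E\sum_ne_n^2. \tag{5}$$

On the network, learners forward all demonstrations. For $n\le\tau$ they output a fixed common policy. At iteration $n>\tau$, each feeds the $N_L$ demonstrations of iteration $n-\tau$, in a common order, to its copy of Algorithm 1 with stream length $(N-\tau)N_L$. It outputs the uniform mixture of the resulting $N_L$ policies.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\bar m=\min\{q,\bar N\}$. All learners output the same policy at every iteration, and the following hold simultaneously.*

*(regret):* $\ \mathrm{Reg}\le C\big(\tau+\sqrt{D(D+\bar m)}/N_L\big)$.

*(squared reward difference):* $\ \mathrm{Dif}\le C\big(\tau+(D+\ln(1+\bar m))/N_L\big)$.

*(constraint violation):* $\ \mathrm{Vio}\le C\big(\tau+k\ln\Lambda/N_L\big)$.

The learners in [1] do not transmit demonstrations. To meet that requirement, one learner can run Algorithm 1 on its own stream and broadcast only its policies, which everyone adopts $\tau$ iterations later. The same bounds then hold without the division by $N_L$.

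**Corollary 1.** *Fix $T\ge1$, $\Lambda$ and the network, and let $k\ge2$ and $N\ge\max\{d,k\}$. Under Assumptions 1–3, the minimax values are as follows.*

| Costs | Reg | Dif | Vio |
|---|---|---|---|
| Linear, $k$ features | $O(\sqrt{d(d+k)})$ | $\Theta(d+\ln k)$ | $\Theta(k)$ |
| One neuron | $O(\sqrt{dN})$ | $\Theta(d+\ln N)$ | $O(1)$ |

*With $m$ as in Theorem 1, the regret entries are tight if $d$ is bounded or $d\ge5\ln(8\sqrt m)$. They are always tight within a factor $O(\sqrt{\ln(2m)})$.*

Nonlinear costs still permit bounded regret if they have a margin.

**Corollary 2.** *Suppose Assumptions 1–3 hold and no cost in $\mathcal C$ takes a value in $(0,\delta)$, where $0<\delta\le1$. Then Theorem 2 holds with $\bar m\le k\log_2(2\Lambda/\delta)$.*

## 6 Discussion and future work

For linear costs, the average squared reward difference of [1] can be reduced to order $(d+\ln k)/N$ in our setting, and no further. This remains true for nonlinear rewards. For nonlinear costs, violation is still controlled by the number of cost parameters. The reward metrics, however, depend on how many different constraints those parameters can express.

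The one-neuron example has exponentially many states and very small positive costs, so it uses the exactness of the hard constraint. Corollary 2 shows that small costs are necessary for such an example. Algorithm 1 enumerates nets and outputs policies without parameter estimates. We have not studied the local regret of [1].

Efficient algorithms, unknown dynamics, and the exact regret for $1\ll d\ll\log m$ remain open here. Our $\sqrt{dm}$ lower bound uses nonlinear rewards. For linear rewards we prove only $d+\sqrt m$.

## Appendix A Proofs of the lower bounds

In all instances, the experts play $+1$ at state $0$ and at terminal states.

### A.1 Proof of Lemma 1

The linear case is immediate. In the neuron case, the finitely many inner products $\phi(z_x)^\top\phi(z_y)$ with $y\ne x$ are less than $1$. For small $\epsilon$, therefore, $c_x$ is positive exactly at $z_x$. Action $a$ at $s$ reaches $z_x$ with positive probability exactly when $a\ne x_s$. This proves the feasibility claim.

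Given $(s,a)$, the law of the terminal state does not depend on $x$ or on the reward. A learner in the first game can thus sample it and simulate any learner for the second game. The extra step multiplies every $\Delta_n$ by $1/(1+\gamma)\ge1/2$. ∎

### A.2 Proof of Theorem 1

We bound averages over a prior on the experts, which suffices for the worst case. By Lemma 1, it is enough to work in $G(m,\nu)$. We will use that, for a nonnegative nonincreasing function $f$,
$$\sum_{n=1}^Nf((n-1)N_L)\ge\frac1{N_L}\sum_{i=0}^{\bar N-1}f(i). \tag{6}$$

**The term $d$.** Take $G(d,1/d)$ with zero cost, which belongs to both cost types. Let $r_\theta(s,a)=\theta_sa$ for $\theta\in[-1,1]^d$, and draw the true $\theta$ uniformly from $\{\pm1\}^d$. The experts play $\theta_s$.

After $i\le d/2$ demonstrations, at least half of the states are unseen. The expected gap is $1$ at each unseen state and nonnegative elsewhere. Hence $E\Delta_n\ge1/2$ and $E\Delta_n^2\ge1/4$. By (6), both Reg and Dif are at least $d/(CN_L)$.

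**Violation.** Take $G(m,1/m)$ with linear costs and uniform $x$. After $i\le m/2$ demonstrations, the same argument gives $EJ_{c_x}(\pi_n)\ge1/4$. Apply Jensen's inequality and (6).

**The term $\ln m$.** Take $G(m,1/m)$ with reward $a$. Draw $b$ uniformly from $[0,1]$, and then let $x_s=1$ independently with probability $b$. The experts' value is $\bar x=m^{-1}\sum_sx_s$.

After $i\le m/2$ demonstrations, reveal further coordinates, chosen independently of $x$, until exactly $i$ are known. Call this information $I$. Conditioning further on $b$ gives
$$\operatorname{Var}(\bar x\mid I)\ge4(1-i/m)^2\operatorname{Var}(b\mid I)\ge\operatorname{Var}(b\mid I).$$
The expected posterior variance of a uniform bias after $i$ tosses is $1/(6(i+2))$. Thus $E\Delta_n^2\ge1/(6(i+2))$, and (6) gives $\mathrm{Dif}\ge\ln m/(CN_L)$.

**The term $\sqrt m$.** Take $\nu=1/(2\bar N)$, so each state $s\ge1$ is ever seen with probability at most $1/2$. Draw $x$ uniformly. Let the reward at $s\ge1$ be $\sigma a$, where $\sigma$ is an independent uniform sign. Then
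$$\sum_n\Delta_n=\sigma\Big(N\nu\sum_{s\text{ unseen}}x_s+U\Big),$$
where $U$ depends only on the data and the algorithm's randomness. The sign $\sigma$ is independent of the bracket. Given the data, the unseen sum is symmetric, so adding $U$ cannot reduce its expected absolute value.

Let $g$ be the number of unseen states among $1,\dots,m$. Khintchine's inequality and $Eg\ge m/2$ give
$$\mathrm{Reg}\ge\frac{N\nu}2E\sqrt{g/2}\ge\frac{N\nu}{2}\cdot\frac{Eg}{\sqrt{2m}}\ge\frac{\sqrt m}{8\sqrt2\,N_L}.$$
Choosing the harder of the relevant two problems proves each bound for linear rewards.

**The term $\sqrt{dm}$.** Keep $\nu=1/(2\bar N)$. By a volume argument, the unit ball of $\mathbb R^d$ contains $2^d$ points $\theta_i$ at pairwise distances greater than $1/2$. For independent uniform signs $\xi_{i,s}$, define
$$r_\theta(s,a)=a\sum_{i=1}^{2^d}\xi_{i,s}\big(1-16\|\theta-\theta_i\|^2\big)_+^3,\qquad \|\theta\|\le1 .$$
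The summands have disjoint supports. So $|r_\theta|\le1$, $\|\nabla_\theta r_\theta\|\le7$, and the Hessian is bounded by an absolute constant. Assumption 2 holds with $\Lambda=15$. The algorithm knows $\xi$.

Put $\beta=\frac12\sqrt{d/m}\le\frac12$. Draw $i^*$ uniformly and set $r_E=r_{\theta_{i^*}}$. Draw the signs $x_s$ independently with means $\beta\xi_{i^*,s}$. The experts' expected reward at each $s\ge1$ is then $\beta$.

Fix $n$ and $s\ge1$, and let $\mu\in[-1,1]$ be the mean action of $\pi_n$ at $s$. Let $E_0$ denote expectation when $x$ is instead uniform and independent of $\xi$. Put $\Gamma_i=\prod_{s'\ne s}(1+\beta\xi_{i,s'}x_{s'})$. A change of measure expresses the learner's expected reward at $s$ as
$$E[\xi_{i^*,s}\,\mu]=E_0\Big[\mu\,2^{-d}\sum_i\Gamma_i\xi_{i,s}\Big]+\beta E_0\Big[\mu x_s\,2^{-d}\sum_i\Gamma_i\Big]. \tag{7}$$

Consider the second term. If $s$ is never seen, $x_s$ is independent of the other factors and the contribution is zero. The event that $s$ is seen has probability at most $1/2$ and is independent of the $\Gamma_i$, which are nonnegative with mean $1$. So the second term is at most $\beta/2$.

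In the first term, the signs $\xi_{i,s}$ are independent of each other and of all $\Gamma_i$. Cauchy–Schwarz bounds it by
$$2^{-d/2}(1+\beta^2)^{(m-1)/2}\le e^{-(\ln2/2-1/8)d}\le e^{-d/5}\le\frac1{8\sqrt m}\le\frac\beta4 .$$

The expected gap at $s$ is therefore at least $\beta/4$, and
$$E\sum_n\Delta_n\ge\frac{Nm\nu\beta}4=\frac{\sqrt{dm}}{16N_L}.$$
This holds when the algorithm is chosen optimally for each $\xi$. Hence some fixed $\xi$ gives the bound for all algorithms. Lemma 1 costs at most another factor $2$. ∎

## Appendix B Proofs of the upper bounds

### B.1 Proof of Lemma 2

(i) Let $t^*$ be the first $t$ with $\sum_{i\le t}|b_i|>\rho$, or $\infty$ if there is none. Set $X'_t=X_{\min\{t,t^*\}}$ for $t\le T$, and $X'_{T+1}=R$. This is a forecast, because the event $t^*<t$ is determined before $s_t$ is drawn.

If $t^*=\infty$, then $\|X'\|=\|X\|\le\rho$. Otherwise $\|X\|>\rho$, and the drift of $X'$ is $b_t$ for $t<t^*$, zero for $t^*\le t<T$, and $R-X_{t^*}$ at time $T$. In that case $\|X'\|\le\rho+2\rho$.

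(ii) Clip $X$ to $[-\rho,\rho]$:
$$\bar X_t=X_t-(X_t-\rho)_++(-\rho-X_t)_+ .$$
Let $f$ be either $x\mapsto(x-\rho)_+$ or $x\mapsto(-\rho-x)_+$, and let $z_t$ be the drifts of $f(X)$. Since $f$ is convex and $1$-Lipschitz, Jensen's inequality gives
$$z_t\ge f(X_t+b_t)-f(X_t)\ge-|b_t|,$$
and so $|z_t|\le z_t+2|b_t|$. Since $f(R)=0$ and $f(X_0)\ge0$, identity (1) gives $E_\pi\sum_tz_t\le0$. Hence $E_\pi\|f(X)\|\le2E_\pi\|X\|$, and $E_\pi\|\bar X\|\le5E_\pi\|X\|$.

Apply (i) to $\bar X$, which is also a forecast of $R$. Let $Y$ be the sum of the resulting drifts. By (1), $E_\pi Y-E_\pi R$ does not depend on $\pi$. Also $|Y|\le3\min\{\rho,\|\bar X\|\}$, so $Y^2\le9\rho\|\bar X\|$. Taking expectations finishes the proof. ∎

### B.2 Proof of Lemma 3

**Step 1: a forecast for each reward and constraint set.** For $F\in\mathcal F$, define viable action sets backward in time. An action $a$ belongs to $\mathcal A_F(s)$ if $(s,a)\in F$ and, before time $T$, every possible successor $s'$ has $\mathcal A_F(s')\ne\emptyset$. By backward induction, a policy stays in $F$ almost surely exactly when it uses only viable actions almost surely.

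For a state $s$ at time $t$, define
$$Q_{r,F}(s,a)=\lambda_tr(s,a)+\sum_{s'}P(s'|s,a)V_{r,F}(s'),\qquad V_{r,F}(s)=\max_{a\in\mathcal A_F(s)}Q_{r,F}(s,a).$$
The sum is omitted at time $T$, and an empty maximum is $0$. Both functions are $1$-Lipschitz in $r$.

The sequence $\sum_{i<t}\lambda_ir(s_i,a_i)+V_{r,F}(s_t)$, completed by $R_r$, is a forecast bounded by $1$. Its drifts are $Q_{r,F}-V_{r,F}$. Lemma 2(i) gives a forecast $X^{r,F}$ of $R_r$ with $\|X^{r,F}\|\le3\ell_{r,F}$, where
$$\ell_{r,F}(\zeta)=\min\Big\{1,\sum_t|Q_{r,F}(s_t,a_t)-V_{r,F}(s_t)|\Big\}.$$
This loss is $2(T+1)$-Lipschitz in $r$.

Let $F_E$ be the zero set of $c_E$, and consider the pair $(r_E,F_E)$. The experts use viable actions, so $V-Q\ge0$ along their trajectories. The greedy viable policy is feasible and has value $E_{P_0}V$. By (1) and optimality,
$$E_{\pi_E}\sum_t(V-Q)=E_{P_0}V-J_{r_E}(\pi_E)\le0 .$$
Thus $\ell_{r_E,F_E}(\zeta_n)=0$ almost surely, and
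$$\sum_n\ell_{\hat r,F_E}(\zeta_n)\le2(T+1)N\,2^{1-L}\le1. \tag{8}$$

**Step 2: learning a good forecast below each node.** We use the Hedge bound of [16]. For $K$ options with losses in $[0,1]$, exponential weights with rate $\epsilon$ has total loss at most $(\epsilon S+\ln K)/(1-e^{-\epsilon})$, where $S$ is the total loss of any one option.

Suppose instead that each round's losses are nonnegative and lie in an interval of length $\sigma$. Subtract the smallest loss, divide by $\sigma$, and use $\epsilon/(1-e^{-\epsilon})\le1+\epsilon$. The total loss is then at most
$$(1+\epsilon)\big(S+(\sigma/\epsilon)\ln K\big). \tag{9}$$

For each $F$ and each node $v$ at level $j_0+i$, $i\ge0$, we define a procedure $(v,F)$. It maintains a distribution on the leaves $r$ below $v$ and suffers the corresponding average of $\ell_{r,F}(\zeta_n)$. At a leaf the distribution is a point mass. At any other node it runs Hedge on the children's procedures, with $\sigma=2^{-i}$ and $\epsilon=2^{-i/2}$. This $\sigma$ is valid because $2(T+1)\rho_{j_0+i+1}\le2^{-i}$.

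Level $j_0+i$ has log-size at most $(i+3)D$. Apply (9) along the path to $\hat r$. Both $\prod_i(1+2^{-i/2})$ and $\sum_i2^{-i/2}(i+4)$ converge. Together with (8), this shows that $(u_j,F_E)$ has total loss at most $CD$ for every $j\ge j_0$.

Now let $u$ be any node. Run Hedge with $\sigma=\epsilon=1$ on the procedures $(v,F)$, where $F\in\mathcal F$ and $v$ is a level-$j_0$ descendant of $u$. If $u$ has level at least $j_0$, use only $v=u$. This yields distributions $w_{u,n}$ on pairs $(r,F)$ with $r$ a leaf below $u$. By (9), almost surely,
$$\sum_n\sum_{r,F}w_{u_j,n}(r,F)\,\ell_{r,F}(\zeta_n)\le C(D+q)\quad\text{for all }j. \tag{10}$$

**Step 3: differences between levels.** Put $X^{u,n}=\sum_{r,F}w_{u,n}(r,F)X^{r,F}$. If $u$ is at level $j\ge1$ and has parent $u'$, then $X^{u,n}-X^{u',n}$ forecasts a difference of two averages of returns of leaves below $u'$. That difference is bounded by $\rho_j$. Obtain $Y_{u,n}$ by applying Lemma 2(ii) to this forecast with $\rho=\rho_j$. At the root, use $X^{u,n}$ itself with $\rho_0$.

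Along $u_0,\dots,u_L$, the functions being forecast telescope to $R_{\hat r}$, which proves (2).

The demonstration $\zeta_n$ is independent of the past and has law $\pi_E$. Lemma 2(ii), the triangle inequality for variation, and (10) therefore bound the left side of (3) by $C\rho_j(D+q)$. It is also at most $9\rho_j^2N\le144\rho_jN$. This proves (3). ∎

### B.3 Proof of Lemma 4

A logarithmic test is multiplied by $(1+Z)/(1+y)>0$. A quadratic test is multiplied by $1+y(y-Z)/16\ge7/8$.

At the maximizer $\pi_n$, the directional derivative toward the trajectory law of $\pi_E$ is nonpositive:
$$\sum_iK_i\psi_i'(y_{i,n})\,(E_{\pi_E}Z_{i,n}-y_{i,n})\le0 .$$
The left side is the conditional expected change in total weight. Hence $EW\le1$ and $E\ln W\le0$. For each test, the logarithms of its multipliers sum to at most $\ln(W/p)$.

We use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. For a logarithmic test, the log-multiplier is at least $Z-Z^2-y$. Together with $\ln W\le W$, this gives (4).

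For a quadratic test, the conditional expectation of the log-multiplier is at least
$$\frac{y_n(y_n-e_n)}{16}-\frac{y_n^2}{64}\ge\frac{y_n^2}{64}-\frac{e_n^2}{32}.$$
Summing and taking expectations gives (5). ∎

### B.4 Proof of Theorem 2

Consider first a single stream. Replacing $r_E$ by $\hat r$ changes each $\Delta_n$ by at most $2^{2-L}\le1/N$, so it suffices to bound the reward metrics for $\hat r$.

**Regret.** Fix $j$ and write $Y_n=Y_{u_j,n}$. By (4),
$$\sum_n(E_{\pi_E}-E_{\pi_n})Y_n\le\Big|\sum_n\big(E_{\pi_E}Y_n-Y_n(\zeta_n)\big)\Big|+\frac{\ln(1/p)+W}{\eta_j}+\eta_j\sum_nY_n(\zeta_n)^2 .$$
The right side is nonnegative. Its first term is the absolute value of a martingale, with expectation at most $\sqrt{C\rho_jM}$ by (3). By (3) and the choice of $\eta_j$, the whole right side has expectation at most $C(j+1)\sqrt{\rho_jDM}$. Since $\sum_j(j+1)\sqrt{\rho_j}$ converges, (2) gives $\mathrm{Reg}\le C\sqrt{DM}$.

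**Squared reward difference.** Consider the difference test at $u_j$, and write $\bar Y_n=\bar Y_{u_j,n}$ for $n\ge3$. Jensen's inequality, (3) and $|\bar Y_n|\le3\rho_j$ give
$$E\big[E_{\pi_E}\bar Y_n^2\big]\le C\rho_j\min\{1,M/h\}.$$
The demonstrations $\zeta_{h+1},\dots,\zeta_{2h}$ are independent of $\bar Y_n$, and $6\rho_je_n$ is the error of their sample mean. Therefore
$$Ee_n^2\le\frac C{\rho_j}\min\Big\{\frac1h,\frac M{h^2}\Big\},\qquad \sum_nEe_n^2\le\frac{C(1+\ln M)}{\rho_j}.$$
Since $(E_{\pi_E}-E_{\pi_n})\bar Y_n=6\rho_j(e_n-y_n)$, inequality (5) yields
$$E\sum_{n\ge3}\big((E_{\pi_E}-E_{\pi_n})\bar Y_n\big)^2\le C\rho_j(j+1)(D+\ln M).$$

Identity (2) also holds for the averages $\bar Y_{u_j,n}$. Apply Minkowski's inequality over $j$, and bound each of the first two iterations by $4$. This gives
$$\mathrm{Dif}\le C(D+\ln M)\le C\big(D+\ln(1+\min\{q,N\})\big).$$

**Violation.** Let $c_j$ be a point of the level-$j$ cost net within $2^{-j}$ of $c_E$. Almost surely $R_{c_E}(\zeta_n)=0$, so the test of $c_j$ has $Z_n(\zeta_n)=0$. By (4),
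$$E\sum_n\Pr\nolimits_{\pi_n}(R_{c_j}>2^{-j})\le Cjk\ln\Lambda .$$
Every $x\in[0,1]$ satisfies $x\le2^{1-L}+\sum_{j=2}^L2^{1-j}\mathbf 1\{x>2^{1-j}\}$. Also, $R_{c_E}>2^{1-j}$ implies $R_{c_j}>2^{-j}$. Hence
$$\mathrm{Vio}\le N2^{1-L}+C\sum_j2^{1-j}jk\ln\Lambda\le Ck\ln\Lambda .$$

**The network.** The bounds are trivial if $N\le\tau$. By Assumption 3, a demonstration that is not yet known to everyone reaches a new learner within every $B$ iterations. All demonstrations of iteration $n-\tau$ are therefore available to all learners at iteration $n$. The learners run the same deterministic procedure, so they agree.

The first $\tau$ iterations contribute at most $4\tau$ to each metric. Every later output averages $N_L$ consecutive single-stream policies. Linearity of $J$, together with Jensen's inequality for Dif, divides the single-stream bounds by $N_L$. The stream length is at most $\bar N$, which completes the proof. ∎

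### B.5 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 2 with $\bar m\le k$ for linear costs. For one-neuron costs, use $\bar m\le\bar N$ and two cost parameters. The lower bounds follow from Theorem 1. Padding its games to horizon $T$ with steps of zero reward and cost changes only factors that depend on $T$.

If $d\ge5\ln(8\sqrt m)$, the regret lower bounds give order $\sqrt{d(d+m)}$: use $\sqrt{dm}$ when $d\le m$, and $d$ otherwise. In all cases, $\sqrt{d(d+m)}\le\sqrt d\,(d+\sqrt m)$. The remaining ratio is thus $O(\sqrt d)$, which proves the other two tightness claims.

For Corollary 2, two costs in $\mathcal C$ within distance $\delta/2$ have the same zero set. A $\delta/2$-net therefore gives $|\mathcal F|\le(2\Lambda/\delta)^k$. ∎
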